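\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bN}{\bar N}
\newcommand{\BMO}{\mathit{BMO}}
\numberwithin{equation}{section}

\begin{document}
\title{Time-Consistent Four-Moment Portfolio Selection in Continuous Markets with Bounded Tradeoff}
\author{Claude}
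\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Time-consistent mean-variance portfolio selection can be solved without a Markov structure because its optimality condition is linear. We solve the corresponding problem for mean, variance, skewness and kurtosis, where this condition becomes a fully coupled system of quadratic backward equations. Let the second, third and fourth central moments have the weights $-\gamma/2$, $\beta/3$ and $-\kappa/4$ with $\gamma,\kappa>0$, and suppose that $\beta^2<6\gamma\kappa$, which holds whenever the criterion is concave. We prove that every market with continuous prices and bounded mean-variance tradeoff has exactly one locally efficient strategy with gains in $\cH^4$. The market may be incomplete, the filtration is arbitrary, the investor may hold any claim in $\BMO$, and no quantity needs to be small. The proof rests on a sum-of-squares identity for the conditional moments of two strategies. Two examples with martingale prices and an unhedgeable claim delimit the result: with three moments a solution can fail to exist, and with a smooth, uniformly convex loss in place of the quartic one there can be a continuum of solutions.
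\end{abstract}

\section{Introduction}
The criterion of Markowitz \cite{M52} cannot tell a rare large loss from a rare large gain, or either of them from frequent small fluctuations. The classical remedy is to add a preference for the third central moment of terminal wealth and an aversion to the fourth; see \cite{S70,SH80,JR06}. The resulting \emph{four-moment criterion} is
\begin{equation}\label{crit}
E[X]-\frac\gamma2E\big[(X-E[X])^2\big]+\frac\beta3E\big[(X-E[X])^3\big]-\frac\kappa4E\big[(X-E[X])^4\big].
\end{equation}
It is time inconsistent: an investor who evaluates it conditionally at each date will abandon her earlier plans. Following Strotz \cite{S56}, one therefore looks for a strategy that she never wishes to change locally, given what she is going to do later.

For $\beta=\kappa=0$, such strategies were found in Markovian models by Basak and Chabakauri \cite{BC} and Bj\"ork and Murgoci \cite{BM}. Czichowsky \cite{C13} formulated the problem for general semimartingales and identified its solution through the F\"ollmer--Schweizer decomposition of the mean-variance tradeoff. In particular, a bounded tradeoff is enough for existence and uniqueness, however the investment opportunities depend on the past. Hu, Jin and Zhou \cite{HJZ} prove uniqueness for related linear-quadratic problems. The wider question, raised in \cite{BM} and repeated in \cite{C13}, is whether martingale methods can handle time inconsistency without a Markov structure. The answer in \cite{C13} is explicitly confined to the linear-quadratic case.

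Outside that case, optimality conditions are much better understood than their solvability. Wang et al.\ \cite{WLBYW} study criteria with higher central moments and construct equilibria for linear dynamics with deterministic coefficients. Terminal wealth is then Gaussian, and the preference for skewness plays no role. Liang, Xia and Yuan \cite{LXY} derive a first-order condition for general law-dependent preferences. With random coefficients they solve it for a weighted utility, using the special structure of that example. The non-Markovian well-posedness results of Hern\'andez and Possama\"i \cite{HP} concern uncontrolled volatility, and those of Hamaguchi \cite{H21} short horizons. The obstacle for \eqref{crit} is that one arrives at a system of backward stochastic differential equations (BSDEs) of quadratic growth. Such systems can have no solution \cite{FR} or several \cite{W26}. The standard positive results require small data \cite{T08}, a diagonal or triangular driver \cite{HT,JZ}, a Markov structure \cite{XZ}, or an interpretation as martingales in a manifold with convex geometry \cite{K90,D95}.

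In this paper, we show that for continuous prices a bounded tradeoff is still enough. If $\gamma,\kappa>0$ and
\begin{equation}\label{cond}
\beta^2<6\gamma\kappa,
\end{equation}
there is exactly one locally efficient strategy among all strategies with gains in $\cH^4$, and it is a locally Lipschitz function of the data. This is our main result, Theorem \ref{main}. It allows any number of assets, any filtration and any additional claim in $\BMO$. Since \eqref{crit} is concave in $X$ precisely when $\beta^2\le3\gamma\kappa$, it covers all concave criteria with $\gamma,\kappa>0$. The weights obtained from Taylor expansions of exponential or power utility even satisfy $\beta^2\le\frac32\gamma\kappa$. To our knowledge, neither existence nor uniqueness was known for general random coefficients, not even in a complete Brownian market.

The central step is to compare two arbitrary strategies through an explicit function of their conditional second and third moments. The idea of proving uniqueness with a function of pairs of solutions comes from Kendall's work on manifold-valued martingales \cite{K90}. Our situation differs in that traded and untraded risks move the conditional moments in different ways, and one function has to control both. It turns out that the drift of our function is, after one correction, a sum of squares plus terms that measure the difference in the data. Condition \eqref{cond} makes the coefficient of the last square positive, and a maximum principle removes the correction.

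Our second result consists of two counterexamples. In both, the price is a continuous martingale and the investor holds an unhedgeable claim. For $\kappa=0$ and any $\beta\ne0$, there may be no locally efficient strategy, so the fourth moment restores a solvability which the third one destroys. Concavity alone does not explain the main result either. If the quartic polynomial in \eqref{crit} is replaced by a suitable smooth and uniformly convex function, there may be a continuum of locally efficient strategies.

Section \ref{s2} sets up the problem, and Section \ref{s3} turns local efficiency into an equation for conditional moments. This equation is solved in Section \ref{s4}. The counterexamples are in Section \ref{s5}.

\section{Formulation of the problem and preliminaries}\label{s2}
We work on a probability space $(\Omega,\F,P)$ with a filtration $(\F_t)_{0\le t\le T}$ that satisfies the usual conditions, where $T<\infty$, $\F_0$ is trivial and $\F=\F_T$. Martingales may jump. Stopping times take values in $[0,T]$, and $E_\sigma$ stands for $E[\,\cdot\,|\F_\sigma]$. We use the inequalities of Doob, Burkholder--Davis--Gundy (BDG), Kunita--Watanabe and John--Nirenberg, also conditionally; see \cite{DM}.

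The discounted prices form a \emph{continuous} $\R^d$-valued semimartingale $S=S_0+M+A$. We assume throughout that it satisfies the structure condition with a bounded \emph{mean-variance tradeoff} $K$, that is,
\begin{equation}\label{SC}
A=\int d\la M\ra\,\lambda,\qquad K:=\la\lambda\cdot M\ra,\qquad K_T\le c_K
\end{equation}
for a predictable process $\lambda$ and a constant $c_K$. Fix a bounded, continuous, strictly increasing adapted process $B$ with $d\la M\ra=c\,dB$ for a predictable $c$, for instance $B_t=\arctan(t+\operatorname{tr}\la M\ra_t)$, and put $P_B=P\otimes B$. For $\R^d$-valued processes we write
$$(\vp,\psi):=\vp^\top c\,\psi,\qquad|\vp|^2:=(\vp,\vp),$$
and we identify $\vp$ with $\psi$ if $|\vp-\psi|=0$ $P_B$-a.e. As $B$ is continuous, left limits can be omitted under $dB$.

For a real semimartingale $Q$, let $\nabla Q$ be the integrand in the Galtchouk--Kunita--Watanabe decomposition of its continuous martingale part with respect to $M$. Thus
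$$d[Q,\vp\cdot M]=(\nabla Q,\vp)\,dB\qquad\text{and}\qquad d[Q]\ge|\nabla Q|^2dB.$$
For a martingale $N$ we put $N^\perp:=N-\nabla N\cdot M$, so that $[N]=[\nabla N\cdot M]+[N^\perp]$ and $\Delta N=\Delta N^\perp$. We abbreviate $[Q]_\sigma^T=[Q]_T-[Q]_\sigma$, and $dQ\doteq dQ'$ means that $Q-Q'$ is a local martingale.

Let $\BMO$ be the Banach space of martingales $N$ null at zero with
$$\|N\|_*^2:=\sup_\rho\big\|E_\rho\big[[N]_T-[N]_{\rho-}\big]\big\|_\infty<\infty,$$
where $\rho$ runs through all stopping times. The seminorm $\|N\|_{*,\sigma}:=\|N-N^\sigma\|_*$ only sees the increments after $\sigma$, and it dominates $|\Delta N|$ on $(\sigma,T]$. For integrands we set $\|\vp\|_{*,\sigma}:=\|\vp\cdot M\|_{*,\sigma}$ and $\|\vp\|_*:=\|\vp\|_{*,0}$.

The set of \emph{trading strategies} is
$$\Theta:=\{\vt\text{ predictable}\mid\la\vt\cdot M\ra_T\in L^2(P)\}.$$
By \eqref{SC}, it consists of those $\vt$ for which $\vt\cdot S$ is in the semimartingale space $\cH^4$. It contains the Banach space $\cA:=\{\vt\mid\|\vt\|_*<\infty\}$. The investor holds a \emph{claim} $H\in L^1(P)$, which includes her initial capital, and we assume that
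\begin{equation}\label{claim}
N^H_t:=E_t[H]-E[H]\quad\text{satisfies}\quad\|N^H\|_*\le c_H
\end{equation}
for a constant $c_H$. Every bounded claim qualifies, and pure portfolio selection is the case of a constant $H$. Terminal wealth is $X(\vt):=H+\vt\cdot S_T$. The martingale $N_t(\vt):=E_t[X(\vt)]-E[X(\vt)]$ decomposes as
\begin{equation}\label{N}
N(\vt)=\vt\cdot M+N^H+Y(\vt),\qquad Y_t(\vt):=E_t[\vt\cdot A_T]-E[\vt\cdot A_T].
\end{equation}

At time $t$ the investor evaluates a strategy by
\begin{equation}\label{U}
U_t(\vt):=E_t[X(\vt)]-E_t\big[\ell\big(X(\vt)-E_t[X(\vt)]\big)\big].
\end{equation}
Except in Example \ref{ex2}, the loss function is
$$\ell(y)=\frac\gamma2y^2-\frac\beta3y^3+\frac\kappa4y^4\qquad\text{with }\gamma>0,\ \beta\in\R,\ \kappa\ge0.$$
Past gains enter $U_t$ additively, so a deviation today does not alter the problem faced tomorrow. We can therefore use the notion of optimality of \cite[Definition 4.1]{C13} without change.

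\begin{defi}\label{def}
For $\vt,\delta\in\Theta$ and a partition $\tau=\{t_i\}$ of $[0,T]$, let
$$u^\tau[\vt,\delta]:=\sum_i\frac{U_{t_i}(\vt)-U_{t_i}(\vt+\delta\one_{(t_i,t_{i+1}]})}{E_{t_i}[B_{t_{i+1}}-B_{t_i}]}\one_{(t_i,t_{i+1}]}.$$
A strategy $\hvt\in\Theta$ is \emph{locally efficient} if $\liminf_nu^{\tau_n}[\hvt,\delta]\ge0$ $P_B$-a.e.\ for every $\delta\in\Theta$ and every increasing sequence $(\tau_n)$ of partitions whose mesh tends to zero.
\end{defi}

\section{Local efficiency}\label{s3}
To a martingale $N$ null at zero with $N_T\in L^4(P)$ we associate the RCLL processes
$$v_t:=E_t[(N_T-N_t)^2],\qquad k_t:=\tfrac13E_t[(N_T-N_t)^3],\qquad l_t:=\tfrac14E_t[(N_T-N_t)^4].$$
They are polynomials in the martingales $N^{(m)}_t:=E_t[N_T^m]$, and hence semimartingales.

\begin{lemma}\label{dyn}
We have
\begin{align*}
dv&\doteq-d[N],\\
dk&\doteq-d[N,v]-\tfrac13\Delta N\,d[N],\\
dl&\doteq-3\,d[N,k]-\big(\tfrac32v+\tfrac14(\Delta N)^2\big)d[N].
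\end{align*}
\end{lemma}
\begin{proof}
We calculate with polynomials in a variable $s$ modulo $s^5$. With $\mu=1+s^2v/2+s^3k/2+s^4l/6$, the process $e^{sN_t}\mu_t=E_t[e^{sN_T}]$ has martingale coefficients. By It\^o's formula, $de^{sN}=e^{sN_-}dQ$ with
$$dQ=s\,dN+\Big(\frac{s^2}2+\frac{s^3}6\Delta N+\frac{s^4}{24}(\Delta N)^2\Big)d[N].$$
The product rule thus gives $d\mu+\mu_-dQ+d[Q,\mu]\doteq0$. The assertions are the coefficients of $s^2$, $s^3$ and $s^4$.
\end{proof}

The marginal risk of a position in $S$ will be described by the predictable process
\begin{equation}\label{Gamma}
\Gamma(N):=(\gamma+3\kappa v_-)\nabla N-\beta\nabla v+3\kappa\nabla k.
\end{equation}
To see this, we read $u^\tau$ in terms of conditional expectations under $P_B$, a technique due to Schweizer \cite{S08} and also used in \cite{C13}.

\begin{lemma}\label{limit}
Let $\vt,\delta\in\Theta$, $N=N(\vt)$, and let $(\tau_n)$ be as in Definition \ref{def}. Then
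$$\lim_{n\to\infty}u^{\tau_n}[\vt,\delta]=\big(\Gamma(N)-\lambda,\delta\big)+\tfrac12(\gamma+3\kappa v_-)|\delta|^2\qquad P_B\text{-a.e.}$$
\end{lemma}
\begin{proof}
For $t$ in a cell $(t_i,t_{i+1}]$ of $\tau_n$, put $D^n_t=\int_{t_i}^t\delta\,dS$ and $D_i=D^n_{t_{i+1}}$. Given random variables $\xi_i$, write
$$\mathsf M_n[\xi_i]:=\sum_i\frac{E_{t_i}[\xi_i]}{E_{t_i}[B_{t_{i+1}}-B_{t_i}]}\one_{(t_i,t_{i+1}]}.$$
Let $m\ge0$, $j\ge1$ and $m+j\le4$. It\^o's formula for $N^{(m)}(D^n)^j$ gives $E_{t_i}[N_T^mD_i^j]=E_{t_i}[\int_{t_i}^{t_{i+1}}f_n\,dB]$, where
$$f_n=j(D^n)^{j-1}\big(N^{(m)}_-\lambda+\nabla N^{(m)},\delta\big)+\binom j2(D^n)^{j-2}N^{(m)}_-|\delta|^2$$
and the last term is absent for $j=1$. Indeed, $\delta\cdot S\in\cH^4$, $|D^n|\le2\sup_t|\delta\cdot S_t|$ and $N^{(m)}\in\cH^{4/m}$ for $m=1,2,3$. By H\"older's inequality, the local martingale terms are therefore in $\cH^1$, and $\sup_n|f_n|\in L^1(P_B)$.

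It follows that $\mathsf M_n[N_T^mD_i^j]$ is the conditional expectation of $f_n$ under $P_B$ given the $\sigma$-field $\cP^{\tau_n}$ generated by the sets $F\times(t_i,t_{i+1}]$ with $F\in\F_{t_i}$. These $\sigma$-fields increase to the predictable one, and $D^n\to0$ pointwise because $S$ is continuous. By dominated convergence for conditional expectations along a filtration (Hunt's lemma, \cite[V.45]{DM}), we have $P_B$-a.e.
\begin{equation}\label{mono}
\mathsf M_n[N_T^mD_i^j]\longrightarrow\begin{cases}\big(N^{(m)}_-\lambda+\nabla N^{(m)},\delta\big)&\text{if }j=1,\\N^{(m)}_-|\delta|^2&\text{if }j=2,\\0&\text{if }j\ge3.\end{cases}
\end{equation}
Let $\omega_n$ be the modulus of continuity of $B$ at the mesh of $\tau_n$. The denominators in $\mathsf M_n$ are at most $\sup_tE_t[\omega_n]$, which decreases to zero a.s.\ by Doob's inequality. So \eqref{mono} with $m=0$, $j=1$ shows that the step process with values $e_i:=E_{t_i}[D_i]$ tends to zero $P_B$-a.e.

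With $\zeta_i=N_T-N_{t_i}$ we have
$$u^{\tau_n}[\vt,\delta]=\mathsf M_n\big[-D_i+\ell(\zeta_i+D_i-e_i)-\ell(\zeta_i)\big].$$
Expand $\ell$ and take the powers of $N_{t_i}$ and $e_i$ out of the conditional expectations. By \eqref{mono}, all terms containing $D_i^3$, $e_iD_i$ or $e_i^2$ vanish in the limit. What remains is
$$\mathsf M_n\big[-D_i+\ell'(\zeta_i)(D_i-e_i)+\tfrac12\ell''(\zeta_i)D_i^2\big].$$
The first term converges to $-(\lambda,\delta)$ and the last one to $\frac12(\gamma+3\kappa v_-)|\delta|^2$. In the middle term, the contributions of $\lambda$ from $D_i$ and $e_i$ cancel. Its limit is thus $(\nabla\pi(y),\delta)$ evaluated at $y=N_-$, where
$$\pi_t(y):=E_t[\ell'(N_T-y)]=\ell'(N_t-y)+\big(3\kappa(N_t-y)-\beta\big)v_t+3\kappa k_t.$$
By the chain rule, $\nabla\pi(y)$ at $y=N_-$ equals $\Gamma(N)$.
\end{proof}

\begin{thm}\label{foc}
A strategy $\hvt\in\Theta$ is locally efficient if and only if
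\begin{equation}\label{FOC}
\Gamma\big(N(\hvt)\big)=\lambda.
\end{equation}
\end{thm}
\begin{proof}
Sufficiency is immediate from Lemma \ref{limit}. For necessity, let $\psi=\Gamma(N(\hvt))-\lambda$ and $\delta=-\psi\one_{\{|\psi|\le j\}}/(\gamma+3\kappa v_-)$ for $j\in\mathbb N$. Then $\delta\in\Theta$ as $B$ is bounded, and the limit in Lemma \ref{limit} is negative on $\{0<|\psi|\le j\}$. Hence $\psi=0$.
\end{proof}

\begin{remark}
\textbf{1)} By \eqref{N}, condition \eqref{FOC} says that
$$\hvt=\frac{\lambda}{\gamma+3\kappa v_-}-\nabla\big(N^H+Y(\hvt)\big)+\frac{\beta\nabla v-3\kappa\nabla k}{\gamma+3\kappa v_-}.$$
The first term is a myopic demand, whose risk aversion grows with the remaining variance. The second hedges the claim and the expected future gains, as in \cite{C13}. The third responds to fluctuations in the remaining variance and third moment.

\textbf{2)} Suppose that the filtration is generated by independent Brownian motions $W,W'$ and that $dS=\lambda\,dt+dW$. Write $\nabla'$ for integrands with respect to $W'$, and put $Z_t=E_t[H+\int_t^T\hvt\,dS]$ and $z=(\lambda+\beta\nabla v-3\kappa\nabla k)/(\gamma+3\kappa v)$. Then \eqref{FOC} becomes the quadratic BSDE system
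\begin{align*}
dZ&\doteq-\lambda^\top(z-\nabla Z)\,dt,&Z_T&=H,\\
dv&\doteq-\big(z^\top z+\nabla'Z^\top\nabla'Z\big)dt,&v_T&=0,\\
dk&\doteq-\big(z^\top\nabla v+\nabla'Z^\top\nabla'v\big)dt,&k_T&=0.
\end{align*}
The last two equations are coupled in both directions through their quadratic terms, even when $\beta=0$.
\end{remark}

\section{Existence and uniqueness of solutions}\label{s4}
The aim of this section is the following result.

\begin{thm}\label{main}
Let $S$ be continuous, assume \eqref{SC} and \eqref{claim}, and let $\gamma,\kappa>0$ and $\beta^2<6\gamma\kappa$. Then there is a constant $C$ depending only on $\gamma,\beta,\kappa,c_K,c_H$ such that:
\begin{itemize}
\item[1)] There is exactly one locally efficient strategy $\hvt\in\Theta$, and $\|\hvt\|_*\le C$.
\item[2)] If $(\lambda',H')$ is a second pair satisfying \eqref{SC} and \eqref{claim} with the same $M$, its locally efficient strategy $\hvt'$ satisfies
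$$\|\hvt-\hvt'\|_*\le C\Big(\|N^H-N^{H'}\|_*+\big\|\la(\lambda-\lambda')\cdot M\ra_T\big\|_\infty^{1/2}\Big).$$
\end{itemize}
\end{thm}

These assumptions are in force for the rest of the section, and constants $C$ may change from line to line. The proof has three parts. We first show that $\vt\mapsto\Gamma(N(\vt))$ has a Lipschitz inverse on bounded subsets of $\cA$. We then show that all solutions of \eqref{FOC} in $\Theta$ lie in one such subset. A continuation argument finally gives existence. We begin with the regularity of $\Gamma$.

\begin{lemma}\label{poly}
There is a universal constant $C$ such that for all $N\in\BMO$ and all stopping times $\rho$,
$$0\le v\le\|N\|_*^2,\quad|k|\le C\|N\|_*^3,\quad E_\rho\big[[v]_\rho^T\big]\le C\|N\|_*^4,\quad E_\rho\big[[k]_\rho^T\big]\le C\|N\|_*^6.$$
Consequently, $\Gamma:\BMO\to\cA$ is a continuous polynomial of degree three.
\end{lemma}
\begin{proof}
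The first bound holds by definition, and the second is the John--Nirenberg inequality. If $Q$ is bounded and $dQ\doteq-dD$ with $D$ of finite variation, then $d[Q]\doteq d(Q^2)+2Q_-dD$. Localisation gives
$$E_\rho\big[[Q]_\rho^T\big]\le\|Q\|_\infty^2+2\|Q\|_\infty E_\rho\Big[\int_\rho^T|dD|\Big].$$
By Lemma \ref{dyn}, we can apply this first to $v$ and then, using the Kunita--Watanabe inequality and $|\Delta N|\le\|N\|_*$, to $k$. Finally, each of $\nabla N$, $\nabla v$, $v_-\nabla N$ and $\nabla k$ is the diagonal of a symmetric multilinear map, and is bounded in $\cA$ for $\|N\|_*\le1$. By polarisation, these multilinear maps are continuous.
\end{proof}

The next proposition is the heart of the paper and the only place where \eqref{cond} is used. It says that a martingale in $\BMO$ is determined in a stable way by its marginal risk and its untraded part.

\begin{prop}\label{key}
For each $R>0$ there is $C=C(R,\gamma,\beta,\kappa)$ such that
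$$\|N-N'\|_{*,\sigma}\le C\big(\|\Gamma(N)-\Gamma(N')\|_{*,\sigma}+\|(N-N')^\perp\|_{*,\sigma}\big)$$
for all stopping times $\sigma$ and all $N,N'\in\BMO$ of norm at most $R$.
\end{prop}
\begin{proof}
\emph{Step 1: the equations for the differences.} Put
$$w_*:=\frac\gamma{3\kappa},\qquad r:=\frac\beta{6\kappa},\qquad\eta:=2w_*-4r^2=\frac{6\gamma\kappa-\beta^2}{9\kappa^2}>0.$$
Let $v',k'$ belong to $N'$, and define
\begin{gather*}
n:=N-N',\qquad\bN:=\tfrac12(N+N'),\qquad p:=\nabla n,\qquad f:=\frac{\Gamma(N)-\Gamma(N')}{3\kappa},\\
w:=w_*+\tfrac12(v+v'),\qquad a:=v-v',\qquad b:=k-k'-ra.
\end{gather*}
Then $w_*\le w\le w_*+R^2$, $w_T=w_*$ and $a_T=b_T=0$. Factorising the differences of squares and cubes in $a$ and $b$, and using the Cauchy--Schwarz and John--Nirenberg inequalities, we get
\begin{equation}\label{ab}
|a|+|b|\le C\|n\|_{*,\sigma}\qquad\text{on }[\sigma,T].
\end{equation}
With the increasing processes $\Sigma:=[\bN]+\frac14[n]$ and $\Sigma':=[\bN]+\frac1{12}[n]$, Lemma \ref{dyn} yields
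\begin{equation}\label{diff}
\begin{aligned}
dw&\doteq-d\Sigma,\qquad da\doteq-2\,d[\bN,n],\\
db&\doteq-d[n,w]-d[\bN,a]+2r\,d[\bN,n]-\Delta n\,d\Sigma'.
\end{aligned}
\end{equation}
Moreover, \eqref{Gamma} gives $f=wp+a\nabla\bN-r\nabla a+\nabla b$. Set $q:=b_-/w_-$ and define three semimartingales by
$$dQ^1=da-2q\,d\bN,\qquad dQ^2=db-q\,dw,\qquad dQ^3=(a_--2rq)\,d\bN+q\,dw.$$
In terms of these, the formula for $f$ reads
\begin{equation}\label{f}
f=wp-r\nabla Q^1+\nabla Q^2+\nabla Q^3.
\end{equation}

\emph{Step 2: a sum of squares.} Consider the bounded processes
$$G:=a^2+\frac{2b^2}w,\qquad F:=\frac Gw.$$
It\^o's formula gives
$$dG=2a_-\,da+d[a]+4q\,db-2q^2dw+\frac2w\,d[Q^2].$$
This includes the jumps, because $\Delta(b^2/w)-2q\Delta b+q^2\Delta w=(\Delta b-q\Delta w)^2/w$. Inserting \eqref{diff}, we find
$$dG\doteq d[a]-4q\,d[\bN,a]+2q^2d\Sigma+\frac2w\,d[Q^2]-4\,d[n,Q^3]-4q\Delta n\,d\Sigma'.$$
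Now add $F_-d\Sigma=(a_-^2/w_-+2q^2)\,d\Sigma$. This completes the first terms to $d[Q^1]=d[a]-4q\,d[\bN,a]+4q^2d[\bN]$, so that
\begin{equation}\label{id}
\begin{aligned}
dG+F_-d\Sigma\doteq{}&d[Q^1]+\frac2w\,d[Q^2]+q^2d[n]+\frac{a_-^2}{w_-}\,d\Sigma\\
&-4(p,\nabla Q^3)\,dB-4\,d[n^\perp,Q^3]-4q\Delta n^\perp d\Sigma'.
\end{aligned}
\end{equation}
Eliminating $\nabla Q^3$ by means of \eqref{f}, we obtain
\begin{equation}\label{sos}
\begin{aligned}
|\nabla Q^1|^2&+\frac2w|\nabla Q^2|^2-4(p,\nabla Q^3)\\
&=|\nabla Q^1-2rp|^2+\frac2w|\nabla Q^2+wp|^2+(2w-4r^2)|p|^2-4(p,f).
\end{aligned}
\end{equation}
Since $d[Q^j]\ge|\nabla Q^j|^2dB$ and $2w-4r^2\ge\eta$, \eqref{id} and \eqref{sos} show that
\begin{equation}\label{sub}
dG+F_-d\Sigma\doteq dI+\eta|p|^2dB-dD,
\end{equation}
where $I$ is increasing and
$$dD:=4(p,f)\,dB+4\,d[n^\perp,Q^3]+4q\Delta n^\perp d\Sigma'.$$
For stopping times $\rho\ge\sigma$, we have $E_\rho[[Q^3]_\rho^T]\le C\|n\|_{*,\sigma}^2$ by \eqref{ab} and Lemma \ref{poly}. Also $|q\Delta n^\perp|\le C\|n\|_{*,\sigma}\|n^\perp\|_{*,\sigma}$ on $(\sigma,T]$, and $E_\rho[\Sigma'_T-\Sigma'_\rho]\le R^2$. The Kunita--Watanabe inequality therefore gives
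\begin{equation}\label{source}
s:=\sup_{\rho\ge\sigma}\Big\|E_\rho\Big[\int_\rho^T|dD|\Big]\Big\|_\infty\le C\|n\|_{*,\sigma}\big(\|f\|_{*,\sigma}+\|n^\perp\|_{*,\sigma}\big).
\end{equation}

\emph{Step 3: a maximum principle.} Let $\bar F:=\|\sup_{\sigma\le t\le T}F_t\|_\infty$ and $\Xi:=\bar Fw-G=w(\bar F-F)$. By \eqref{diff} and \eqref{sub},
$$d\Xi\doteq-(\bar F-F_-)\,d\Sigma-dI-\eta|p|^2dB+dD,$$
and $\bar F-F_-\ge0$ on $(\sigma,T]$. The process $\Xi$ is bounded and $\Xi_T=\bar Fw_*$. Localising and taking conditional expectations, we get
\begin{equation}\label{max}
w_\rho(\bar F-F_\rho)\ge\bar Fw_*-s+\eta E_\rho\Big[\int_\rho^T|p|^2dB\Big]\qquad\text{for all }\rho\ge\sigma.
\end{equation}
By right-continuity, it follows that $(w_*+R^2)(\bar F-\sup_{t\ge\sigma}F_t)\ge\bar Fw_*-s$ a.s. The left-hand side has essential infimum zero, and hence $\bar F\le s/w_*$. Returning to \eqref{max} and using $F\ge0$ gives
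$$\eta\|p\|_{*,\sigma}^2\le\bar FR^2+s\le(1+R^2/w_*)\,s.$$
Finally, $\|n\|_{*,\sigma}^2\le\|p\|_{*,\sigma}^2+\|n^\perp\|_{*,\sigma}^2$ and $\|n^\perp\|_{*,\sigma}\le\|n\|_{*,\sigma}$. Together with \eqref{source}, this yields $\|n\|_{*,\sigma}^2\le C\|n\|_{*,\sigma}(\|f\|_{*,\sigma}+\|n^\perp\|_{*,\sigma})$, which is the assertion.
\end{proof}

In an incomplete market, $N(\vt)^\perp$ still depends on $\vt$ through $Y(\vt)$. We control this dependence by cutting the tradeoff into small pieces, as Monat and Stricker \cite{MS} do for the F\"ollmer--Schweizer decomposition. For $\ve>0$, let
$$\sigma_j:=\inf\{t\mid K_t\ge j\ve\}\wedge T,$$
so that $\sigma_0=0$ and $\sigma_j=T$ for $j>c_K/\ve$. As $K$ is continuous, the Cauchy--Schwarz inequality gives
\begin{equation}\label{slice}
\int_\rho^T|\vt^\top dA|\le\sqrt\ve\Big(\int_\rho^T|\vt|^2dB\Big)^{1/2}+\sqrt{c_K}\Big(\int_{\rho\vee\sigma_j}^T|\vt|^2dB\Big)^{1/2}\quad\text{for }\rho\ge\sigma_{j-1}.
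\end{equation}

\begin{lemma}\label{stab}
The map $Y:\cA\to\BMO$ has norm at most $3\sqrt{c_K}$. Moreover, for each $R>0$ there is $C=C(R,\gamma,\beta,\kappa,c_K)$ with the following property. If $\vt,\vt',N^H,N^{H'}$ have norm at most $R$, and $N,N'$ are the martingales \eqref{N} for $(\vt,H)$ and $(\vt',H')$, then
$$\|\vt-\vt'\|_*\le C\big(\|\Gamma(N)-\Gamma(N')\|_*+\|N^H-N^{H'}\|_*\big).$$
\end{lemma}
\begin{proof}
Let $\psi\in\cA$, and suppose that $E_\rho[(\int_\rho^T|\psi^\top dA|)^2]\le g^2$ for a constant $g\ge0$ and all $\rho\ge\sigma$. Then $E_\rho[[Y(\psi)]_\rho^T]\le g^2$. Moreover, $Y(\psi)$ has the same jumps as $E_t[\int_t^T\psi^\top dA]$, which is bounded by $g$ on $[\sigma,T]$. Hence $\|Y(\psi)\|_{*,\sigma}\le\sqrt5g\le3g$. This proves the first assertion and, by \eqref{slice}, that
\begin{equation}\label{Yslice}
\|Y(\psi)\|_{*,\sigma_{j-1}}\le3\sqrt\ve\,\|\psi\|_{*,\sigma_{j-1}}+3\sqrt{c_K}\,\|\psi\|_{*,\sigma_j}.
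\end{equation}
Now take $\psi=\vt-\vt'$, and let $e=\|\Gamma(N)-\Gamma(N')\|_*+\|N^H-N^{H'}\|_*$. We have $N-N'=\psi\cdot M+h$ with $h=N^H-N^{H'}+Y(\psi)$, and so $(N-N')^\perp=h^\perp$. Proposition \ref{key} gives
$$\|\psi\|_{*,\sigma}\le\|N-N'\|_{*,\sigma}+\|h\|_{*,\sigma}\le C_1\big(e+\|Y(\psi)\|_{*,\sigma}\big)$$
with $C_1$ independent of $\sigma$. Choose $\ve$ such that $3C_1\sqrt\ve=\frac12$. By \eqref{Yslice},
$$\|\psi\|_{*,\sigma_{j-1}}\le2C_1\big(e+3\sqrt{c_K}\,\|\psi\|_{*,\sigma_j}\big).$$
Since $\|\psi\|_{*,T}=0$, backward induction over $j$ completes the proof.
\end{proof}

The following a priori bound starts from fourth moments only. This is why uniqueness holds in all of $\Theta$ and not merely in $\cA$.

\begin{prop}\label{apriori}
There is $R=R(\gamma,\beta,\kappa,c_K,c_H)$ such that every $\vt\in\Theta$ with $\Gamma(N(\vt))=\lambda$ satisfies $\|\vt\|_*\le R$.
\end{prop}
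\begin{proof}
Write $N=N(\vt)=z\cdot M+L$ with $L=N^\perp$, and consider the remaining risk
$$J_t:=E_t[\ell(N_T-N_t)]=\frac\gamma2v_t-\beta k_t+\kappa l_t.$$
It is of class (D), and $J_T=0$. By assumption, $\beta\nabla v-3\kappa\nabla k=(\gamma+3\kappa v)z-\lambda$. Lemma \ref{dyn} therefore gives
\begin{equation}\label{J}
\begin{aligned}
dJ\doteq{}&\Big(\tfrac12(\gamma+3\kappa v)|z|^2-(z,\lambda)\Big)dB+d[L,\beta v-3\kappa k]\\
&-\Big(\tfrac12(\gamma+3\kappa v)-\tfrac\beta3\Delta L+\tfrac\kappa4(\Delta L)^2\Big)d[L].
\end{aligned}
\end{equation}
The point is that the optimality condition has given the term in $|z|^2$ a positive sign.

Fix a stopping time $\rho$, write $\|\xi\|_{p|\rho}:=E_\rho[|\xi|^p]^{1/p}$, and set
$$y:=\|N_T-N_\rho\|_{4|\rho},\qquad e:=\big\|([L]_\rho^T)^{1/2}\big\|_{4|\rho}.$$
On $[\rho,T]$, the martingales $V^m_t:=E_t[(N_T-N_\rho)^m]$ satisfy
$$\Big\|\sup_{t\ge\rho}|V^m_t|+([V^m]_\rho^T)^{1/2}\Big\|_{\frac4m|\rho}\le Cy^m\qquad\text{for }m=1,2,3$$
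by the inequalities of Doob and BDG. There we have $v=V^2-(V^1)^2$ and $3k=V^3-3V^1V^2+2(V^1)^3$. Since $[QQ']^{1/2}\le\sup|Q|\,[Q']^{1/2}+\sup|Q'|\,[Q]^{1/2}$ for semimartingales on any interval, H\"older's inequality yields
$$\Big\|\sup_{t\ge\rho}v_t+([v]_\rho^T)^{1/2}\Big\|_{2|\rho}\le Cy^2,\qquad\big\|([k]_\rho^T)^{1/2}\big\|_{\frac43|\rho}\le Cy^3.$$
For $\rho=0$, these bounds show that the right-hand side of \eqref{J} has integrable variation, so the local martingale omitted there is a martingale. We integrate \eqref{J} over $(\rho,T]$, apply $E_\rho$ and drop the term in $|z|^2$. As $\ell(x)\ge\frac\kappa8x^4-C$, this gives
$$\frac\kappa8y^4-C\le J_\rho\le\sqrt{c_K}\,y+C\big(ey^2+ey^3+e^2y^2+e^2+e^3+e^4\big).$$
By Young's inequality, $y\le C(1+e)$.

Now let $h=N^H+Y(\vt)$, so that $L=h^\perp$ and $\vt\cdot M=N-h$. The BDG and John--Nirenberg inequalities give
$$e\le C\|h_T-h_\rho\|_{4|\rho},\qquad\|h_T-h_\rho\|_{4|\rho}\le Cc_H+2\Big\|\int_\rho^T|\vt^\top dA|\Big\|_{4|\rho},$$
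and consequently
$$g_\rho:=\Big\|\Big(\int_\rho^T|\vt|^2dB\Big)^{1/2}\Big\|_{4|\rho}\le C\big(y+\|h_T-h_\rho\|_{4|\rho}\big)\le C_0\Big(1+\Big\|\int_\rho^T|\vt^\top dA|\Big\|_{4|\rho}\Big),$$
where $C_0$ depends only on $\gamma,\beta,\kappa,c_K,c_H$. Use \eqref{slice} with $C_0\sqrt\ve=\frac12$. Since $\vt\in\Theta$, the random variable $g_\rho$ is a.s.\ finite and can be absorbed on the left. We obtain
$$g_\rho\le2C_0\big(1+\sqrt{c_K}\,\|g_{\rho\vee\sigma_j}\|_\infty\big)\qquad\text{for }\rho\ge\sigma_{j-1}.$$
As $g_T=0$, backward induction over $j$ bounds $g_\rho$ uniformly in $\rho$. This bound also dominates $\|\vt\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1) By Theorem \ref{foc} and Proposition \ref{apriori}, every locally efficient strategy solves \eqref{FOC} and has norm at most $R$. Uniqueness then follows from Lemma \ref{stab}.

For existence, define $\Phi:[0,1]\times\cA\to\cA$ by
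$$\Phi(s,\vt):=\Gamma\big(\vt\cdot M+sN^H+sY(\vt)\big)-s\lambda.$$
This is a continuous polynomial by Lemmas \ref{poly} and \ref{stab}. The equation $\Phi(s,\vt)=0$ is \eqref{FOC} for the price process $S_0+M+sA$ and the claim $sH$, so Lemma \ref{stab} and Proposition \ref{apriori} apply with constants independent of $s$. In particular,
\begin{equation}\label{inv}
\|\vt-\vt'\|_*\le C\|\Phi(s,\vt)-\Phi(s,\vt')\|_*
\end{equation}
on each bounded subset of $\cA$. Taking difference quotients gives $\|\psi\|_*\le C\|D_\vt\Phi(s,\vt)\psi\|_*$ for all $\psi\in\cA$, locally uniformly in $(s,\vt)$.

The set of $(s,\vt)$ at which $D_\vt\Phi$ is invertible is open. It is also closed, because a norm limit of invertible operators with uniformly bounded inverses is invertible. It contains $(0,0)$, where $D_\vt\Phi$ is $\gamma$ times the identity. By connectedness, $D_\vt\Phi$ is invertible everywhere.

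Let $\mathcal S$ be the set of $s\in[0,1]$ for which $\Phi(s,\cdot)$ has a zero $\vt^s$. It contains $0$, and it is open in $[0,1]$ by the implicit function theorem. Since $\|\vt^s\|_*\le R$, \eqref{inv} gives for $s,s'\in\mathcal S$ that
$$\|\vt^s-\vt^{s'}\|_*\le C\|\Phi(s',\vt^{s'})-\Phi(s,\vt^{s'})\|_*\le C|s-s'|.$$
As $\cA$ is complete, $\mathcal S$ is closed. Hence $1\in\mathcal S$, and $\hvt:=\vt^1$ is locally efficient by Theorem \ref{foc}.

2) Let $A'=\int d\la M\ra\lambda'$ and $e=\|\la(\lambda-\lambda')\cdot M\ra_T\|_\infty^{1/2}\le2\sqrt{c_K}$. If $\hvt'$ is used in the first market together with the claim $H''=H'+\hvt'\cdot(A'-A)_T$, it produces the same terminal wealth as in the second market. The corresponding value of $\Gamma$ is therefore $\lambda'$. We have $\|\lambda-\lambda'\|_*\le e$, and the first assertion of Lemma \ref{stab}, applied to $A'-A$, gives $\|N^{H''}-N^{H'}\|_*\le3eR$. The estimate now follows from the second assertion of that lemma.
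\end{proof}

For a deterministic tradeoff we recover a Gaussian solution of the kind found in \cite{WLBYW}, and learn that $\Theta$ contains no other.

\begin{cor}
Under the assumptions of Theorem \ref{main}, let $H$ be constant and the process $K$ deterministic. Then the unique locally efficient strategy is
$$\hvt_t=\big(\gamma^3+9\kappa(K_T-K_t)\big)^{-1/3}\lambda_t.$$
\end{cor}
\begin{proof}
For this strategy, $\hvt\cdot A$ and $\la\hvt\cdot M\ra$ are deterministic. So $N(\hvt)=\hvt\cdot M$ has Gaussian increments that are independent of the past, $k=0$, and $v$ is deterministic with $(\gamma+3\kappa v_t)^3=\gamma^3+9\kappa(K_T-K_t)$. Hence \eqref{FOC} holds.
\end{proof}

\section{Counterexamples}\label{s5}
In both examples below, $S$ is a continuous martingale and $H$ satisfies \eqref{claim}. Theorem \ref{main} thus applies to these markets, and only the criterion is changed.

The first example shows that the fourth moment cannot be omitted. Its mechanism, a missing exponential moment of a quadratic variation, is the one found by Frei and dos Reis \cite{FR}.

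\begin{example}\label{ex1}
Let $\gamma>0$, $\beta\ne0$ and $\kappa=0$. There is a Brownian market with a bounded martingale price and a bounded claim in which no strategy is locally efficient.

We work on $[0,\infty]$, which a deterministic time change turns into $[0,T]$. Let the filtration be generated by independent Brownian motions $W$ and $W'$, let $\sigma$ be the exit time of $W$ from $(-1,1)$, and set
$$S=W^\sigma,\qquad H=h\cosh(W_\sigma)\cos(W'_\sigma)\qquad\text{with}\quad h^2\ge\frac{\pi^2\gamma^2}{8\beta^2}.$$
Since $\cosh(x)\cos(x')$ is harmonic, $E_t[H]=h\cosh(W_{t\wedge\sigma})\cos(W'_{t\wedge\sigma})$. Suppose that $\hvt$ is locally efficient, and put $z=\nabla N(\hvt)$. Lemma \ref{dyn} and Theorem \ref{foc} give on $[0,\sigma]$ that
$$dv\doteq-\big(z^2+h^2\cosh^2(W)\sin^2(W')\big)dt,\qquad\nabla v=\frac\gamma\beta z.$$

For $\omega\in(0,\frac\pi2)$, recall that $E[e^{\omega^2\sigma/2}]=1/\cos\omega$, and define a probability $P^\omega$ by the density process $e^{\omega^2(t\wedge\sigma)/2}\cos(\omega W_{t\wedge\sigma})$. Under $P^\omega$, the process $W$ has the bounded drift $\alpha=-\omega\tan(\omega W)$ up to $\sigma$, and $E^\omega[\sigma]<\infty$. Computing the relative entropy of $P^\omega$ in two ways gives
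$$E^\omega\Big[\int_0^\sigma\alpha^2dt\Big]=\omega^2E^\omega[\sigma]+2\log\cos\omega.$$
Moreover, $W'$ is still a Brownian motion independent of $\sigma$. From $E[\sin^2W'_t]=\frac12(1-e^{-2t})$ we obtain $E^\omega[\int_0^\sigma\sin^2(W')\,dt]\ge\frac12E^\omega[\sigma]-\frac14$.

Because $\frac\gamma\beta z\alpha-z^2\le\frac{\gamma^2}{4\beta^2}\alpha^2$, the process
$$v_{t\wedge\sigma}+\int_0^{t\wedge\sigma}\Big(h^2\sin^2(W')-\frac{\gamma^2}{4\beta^2}\alpha^2\Big)du$$
is a local $P^\omega$-supermartingale. Localising and using $v\ge0$, we arrive at
$$v_0\ge\Big(\frac{h^2}2-\frac{\gamma^2\omega^2}{4\beta^2}\Big)E^\omega[\sigma]-\frac{h^2}4-\frac{\gamma^2}{2\beta^2}\log\cos\omega.$$
The first term is nonnegative by the choice of $h$. Letting $\omega\uparrow\frac\pi2$ gives $v_0=\infty$, a contradiction.
\end{example}

The second example shows that Proposition \ref{key} is not a general consequence of convexity.

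\begin{example}\label{ex2}
There are a smooth loss function $\ell$ with $\frac12\le\ell''\le C$, a continuous martingale $S$ and a claim satisfying \eqref{claim} for which the criterion \eqref{U} has a continuum of locally efficient strategies with bounded gains.

Fix $0=s_0<s_1<\cdots\uparrow T$, and call $(s_{n-1},s_n]$ the $n$-th round. Let $W^n$ be independent continuous martingales with values in $[-1,1]$ that vanish up to $s_{n-1}$ and equal $\ve_n\in\{-1,1\}$ from $s_n$ on. Time-changed stopped Brownian motions will do. Let $\nu$ and $\xi$ be independent of these and of each other, with $P[\nu=n]=2^{-n}$ for $n\ge1$ and $P[\xi=\pm1]=\frac12$. The filtration is generated by the processes $W^n$ and by $\xi\one_{\{t\ge s_\nu\}}$. Thus one learns at the end of each round whether it was the last one. We set
$$S=\sum_{n\le\nu}W^n,\qquad H=\nu+\tfrac14\xi\one_D,\qquad D=\{\nu\ge3,\ \ve_\nu=\ve_{\nu-1}=-\ve_{\nu-2}\}.$$
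For $s_{n-1}\le t<s_n$ we have $E_t[H]=n+1$ on $\{\nu\ge n\}$. The conditional variances of $H$ and the jumps of $N^H$ are bounded, so that \eqref{claim} holds.

For a sufficiently small $\eta\in(0,\frac18)$, there is a smooth function $\phi$ supported in $[-\frac18,\frac18]$ with $\phi'\ge-\frac12$ and $\phi(y)=288y$ for $|y|\le\eta$. Define $\ell$ by $\ell(0)=0$ and
$$\ell'(y)=y+\phi(y-\tfrac34)+\phi(y-\tfrac54).$$
For $|x|\le\eta/4$, let $\vt$ hold $\vt_n=x(2/3)^n$ shares in round $n$. We claim that each of these strategies is locally efficient.

Write $X=X(\vt)$, fix $s_{n-1}\le t\le u<s_n$, and work on $\{\nu\ge n\}$. The future gain $g=\vt\cdot S_T-\vt\cdot S_t$ satisfies $|g|\le4|x|\le\eta$, and
$$X-E_t[X]=(\nu-n-1)+\tfrac14\xi\one_D+g.$$
The terms with $\phi$ therefore contribute only on $D_n:=D\cap\{\nu=n+2\}$, and
$$\ell'(X-E_t[X])=X-E_t[X]+288\,g\one_{D_n}.$$
Given $\F_u$ and $\ve_n$, the event $D_n$ has probability $\frac18\cdot\frac14$. On this event,
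$$g=(\vt_n-\vt_{n+1}-\vt_{n+2})\ve_n-\vt_nW^n_t=-\vt_n\big(\tfrac19\ve_n+W^n_t\big).$$
It follows that
$$E_u\big[\ell'(X-E_t[X])\big]=\vt_n(W^n_u-W^n_t)-9\vt_n\big(\tfrac19W^n_u+W^n_t\big)=-10\,\vt_nW^n_t,$$
which is $\F_t$-measurable. On $\{\nu<n\}$, the price no longer moves. Hence $E_t[\ell'(X-E_t[X])\int_t^u\delta\,dS]=0$ for every $\delta\in\Theta$. As $S$ is a martingale and $\ell$ is convex, this implies $U_t(\vt)\ge U_t(\vt+\delta\one_{(t,u]})$. Along partitions whose mesh tends to zero, every time other than $T$ and the $s_n$ eventually lies in a cell $(t,u]$ of this kind. Since $B$ does not charge countable sets, the claim follows.
\end{example}

\begin{remark}
\textbf{1)} We do not know whether the constant $6$ in \eqref{cond} is optimal. The loss in Example \ref{ex2} is not a polynomial, so convex polynomials of degree six or more are not settled either.

\textbf{2)} In contrast to the mean-variance results of \cite{C13}, we have not treated jumps in $S$, unbounded tradeoffs, or the convergence of solutions from discrete time.
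\end{remark}

\end{document}
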